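# GLOBAL CONVERGENCE WITHOUT A RATE: A TOWER LOWER BOUND AND UNDECIDABILITY FOR CLUSTERING WITH SUM-MIN OF EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing alternating minimization-based algorithm (SAMBA) of Sabach, Teboulle and Voldman is a robust relative of k-means whose centers converge globally. We show that this convergence admits no effective bound in general. For the clustering problem, with either of the two smoothing functions, $O(k)$ points in the plane keep SAMBA away from its limit for a number of iterations which is a tower of exponentials of height $k-2$. This happens from an open set of starting centers. When the data may have missing entries, a particular case of the general sum-min model, SAMBA simulates a universal computer. On one fixed data-set, the cluster assignments need not converge, and it is undecidable whether given starting centers lead to a global minimizer.

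**Key words:** Clustering, k-means, Weiszfeld method, smoothing, alternating minimization, Kurdyka-Łojasiewicz property, iteration complexity, undecidability.

## 1. Introduction

Center-based clustering represents points $a^1,\dots,a^m\in\mathbb R^n$ by $k$ centers. Its best known method, k-means, minimizes a sum of squared distances, and its worst-case behavior is well understood. It never returns to a partition that it has left, and hence it visits at most $k^m$ partitions. Exponentially many iterations can be needed, even in the plane [15] (see [2] for an earlier bound). Predicting its output is PSPACE-complete [12], and its smoothed complexity is polynomial [1].

To reduce the influence of outliers, Sabach, Teboulle and Voldman [13] studied the problem

$$\min_{x\in\mathbb R^{nk}}\ \sum_{i=1}^m\min_{1\le l\le k}\|x^l-a^i\|, \tag{CP-N}$$

as a particular case of the model

$$\min_{x\in\mathbb R^{nk}}\ F(x):=\sum_{i=1}^m\min_{1\le l\le k}d^i(x^l), \tag{NS}$$

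with convex nonsmooth functions $d^i$. Their algorithm, SAMBA, alternates the k-means assignment with one gradient step on a smoothed objective. For (CP-N) this is a smoothed Weiszfeld step. Using the Kurdyka-Łojasiewicz (KL) methodology of [3, 5], they proved that the centers converge.

Their theorem leaves two basic questions open. The first is whether the *assignments*, which are the purpose of clustering, converge too. The second is how long one has to wait. The second question concerns the KL methodology as a whole, since its rates [3], like the local rates of Weiszfeld's method [9], hold only from an unspecified iteration onward. We prove the following.

- For (CP-N) there is no elementary bound on the waiting time (Theorem 3.1). A small planar pattern, repeated $k$ times, forces a tower of height $k-2$. With $k=5$, a data-set of $917$ integer points requires at least $25^{25^{25}}$ iterations.
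- For (NS) there is no computable bound, and the assignments can change forever (Theorem 4.1). This already holds when $d^i$ is the Euclidean distance over the observed entries of $a^i$. In our example the centers always converge linearly to one of two explicit points, but no algorithm can tell which.

In the second example SAMBA is k-means with missing entries filled in from the nearest center, a hard version of the nearest prototype strategy of [8] (see also [6]).

Chains of gadgets that wake one another come from [2, 15]. Chains of saddle points are used in [7] to slow gradient descent exponentially. Our gadget uses the classical resonance of a node with multipliers $\lambda^2$ and $\lambda$, which makes each link *exponentiate* the elapsed time. Undecidability is known for general piecewise affine maps [4], and noncomputable rates are known for fixed point iterations of computable maps [11]. In those results the map is freely designed, whereas here the algorithm is prescribed and only the data can be chosen. To our knowledge, neither a non-elementary lower bound nor undecidability was known for a k-means-type method. Recent positive results concern other questions: convergence under vanishing smoothing [14], and non-oscillation of continuous gradient trajectories [17].

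Our results concern the exact iteration, which is the object of the convergence theorems, on deliberately degenerate data. They concern the time needed to approach the limit, not the time needed to make one small step.

Section 2 recalls the algorithm, and Sections 3 and 4 prove the two theorems. Section 5 gives a condition under which the assignments do converge for complete data.

**Notation.** We write $[S]=1$ if the statement $S$ holds, and $[S]=0$ otherwise. The unit vectors are $e_l$, and $\mathbf 1$ is the vector of ones. Data-sets may contain repeated points, and sums count multiplicities. We set $\operatorname{Tow}(1)=0$ and $\operatorname{Tow}(j+1)=25^{\operatorname{Tow}(j)}$.

## 2. SAMBA for Complete and Incomplete Data

Throughout, $d^i(u)=\|P_i(u-a^i)\|$, where $P_i$ is the projection onto the coordinates in which $a^i$ is observed. The data is *complete* if all $P_i$ are the identity, and then (NS) is (CP-N). For $s>0$, the two smoothings of [13] are $d^i_s=\phi\circ d^i$, where $\phi$ and $\mu(r)=\phi'(r)/r$ are as follows.

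- **Direct smoothing:** $\phi(r)=\sqrt{r^2+s^2}$ and $\mu(r)=1/\sqrt{r^2+s^2}$.
- **Moreau smoothing:** $\phi(r)=r^2/(2s)$ for $r\le s$, $\phi(r)=r-s/2$ for $r>s$, and $\mu(r)=1/\max\{r,s\}$.

In both cases $\phi$ is convex and strictly increasing. The function $\mu$ is positive, Lipschitz, nonincreasing, and strictly decreasing on $[s,\infty)$. Since $\rho\mapsto\phi(\sqrt\rho)$ is concave, we have

$$d_s^i(v)\le d_s^i(u)+\langle\nabla d_s^i(u),v-u\rangle+\tfrac12\mu(d^i(u))\|v-u\|^2. \tag{2.1}$$

This is the inequality behind the dynamic step-size of [13, Section 5.1].

> **SAMBA**
>
> (1) Initialization: choose $x(0)\in\mathbb R^{nk}$.
>
> (2) For $t=0,1,\dots$:
>
> (2.1) Assign each point $i$ to an index $l$ minimizing $d^i(x^l(t))$, the smallest one in case of a tie. Call the resulting clusters $C_l(t)$.
>
> (2.2) For each nonempty cluster, with $\mu_i=\mu(d^i(x^l(t)))$, set
> $$x^l(t+1)=x^l(t)-\frac{\sum_{i\in C_l(t)}\mu_iP_i(x^l(t)-a^i)}{\sum_{i\in C_l(t)}\mu_i}.$$
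> The center of an empty cluster does not move.

By [13, Theorems 4.2 and 5.1], if $\{x(t)\}$ is bounded, which is automatic for complete data, then it has finite length and converges to some $x^*$. Moreover, $x^*$ together with any assignment that occurs infinitely often is a critical point of the smoothed problem.

## 3. A Tower of Iterations in the Plane

In this section the data is complete and $n=2$. For a finite multiset $C$ of points $a=(a_1,a_2)$, and for $y=(u,v)$, define

$$f_C(y)=\sum_{a\in C}\phi(\|y-a\|),\qquad M_C(y)=\sum_{a\in C}\mu(\|y-a\|),\qquad T_C(y)=\frac{\sum_{a\in C}\mu(\|y-a\|)\,a}{M_C(y)}.$$

The center update is the locally Lipschitz map $T_C(y)=y-\nabla f_C(y)/M_C(y)$. Its fixed points are the minimizers of the convex function $f_C$, and (2.1) gives

$$f_C(T_Cy)\le f_C(y)-\tfrac12M_C(y)\|T_Cy-y\|^2. \tag{3.1}$$

### 3.1. Abstract Framework

Our gadget has three states. At rest, a group of points on its left holds its center near a point $q$. When that group is taken away, the center approaches the origin from the left. After a long time it overshoots, and captures a group on its right.

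**Definition 3.1** (Relay). Let $B$ be a finite multiset, let $\delta,R>0$, and let $\omega$ be a positive integer. Put
$$q=(-\delta,0),\qquad p^+=(R,0),\qquad p^-=(-\delta-R,0),$$
and let $B^\pm$ consist of $B$ and $\omega$ copies of $p^\pm$. These objects form a *relay* if the following conditions hold.

- (R1) *Shape.* $B$ is invariant under $(u,v)\mapsto(u,-v)$. It has a point with $a_1>s$, a point with $a_2>s$, and no point with $-\delta/2<a_1<0$.
- (R2) *Resonance.* $T_B$ is smooth near $0$, $T_B(0)=0$, and $DT_B(0)=\operatorname{diag}(1/4,1/2)$. The first coordinate of $T_B(0,v)$ is $cv^2+o(v^2)$ with $c>0$.
- (R3) *Fast rest state.* $T_{B^-}(q)=q$ and $\|DT_{B^-}(q)\|<1/5$.
- (R4) *Confinement.* Some open disc $D$, centered at $0$ and of radius less than $R/2$, contains $B$ and $q$ and is mapped into itself by $T_{B^+}$ and $T_{B^-}$.

The disc $D$ is also invariant under $T_B$, whose values lie in the convex hull of $B$.

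**Lemma 3.1.** *The following hold for any relay.*

*(a) If $v\ne0$, then $T_B(u,v)$ and $T_{B^-}(u,v)$ are off the horizontal axis.*

*(b) $T_B^\tau q=(\bar u_\tau,0)$, where $\bar u_\tau<0$ increases strictly to $0$.*

*(c) If $f_B(y)<f_B(q)$, then $\|y-p^-\|>R$. If $f_{B^+}(y)<f_{B^+}(0)$, then $\|y-p^+\|<R<\|y-p^-\|$.*

*Proof.* (a) By symmetry, let $v>0$. In each pair $(a_1,\pm a_2)$ with $a_2>0$, the upper point has at least the weight of the lower one. The inequality is strict if $a_2>s$.

(b) The axis is invariant. Let $-\delta\le u<0$ and write $T_B(u,0)=(u^+,0)$. Since $T_B(0)=0$,
$$M_B(u,0)\,u^+=\sum_{a\in B}\big(\mu(\|(u,0)-a\|)-\mu(\|a\|)\big)a_1 .$$
A point with $a_1>0$ is farther from $(u,0)$ than from $0$, and a point with $a_1\le-\delta/2$ is not farther. Hence all terms are nonpositive, and those with $a_1>s$ are negative. Thus $u^+<0$.

The function $\partial_uf_B(\cdot,0)$ is nondecreasing and vanishes at $0$, where its derivative is $\frac34M_B(0)>0$. It is therefore negative at $u$, so $u^+>u$. It follows that the orbit of $q$ increases to a fixed point, which must be $0$.

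(c) We have $f_{B^\pm}(y)=f_B(y)+\omega\phi(\|y-p^\pm\|)$. The first claim follows because $q$ minimizes $f_{B^-}$. The second follows because $0$ minimizes $f_B$ and $\|p^+-p^-\|>2R$. □

The next result shows that a small vertical offset produces a waiting time which is polynomial, rather than logarithmic, in the inverse of the offset.

**Lemma 3.2** (Waiting time). *For all sufficiently small $\varepsilon>0$ the following holds. Let $y_0=(u_0,v_0)$ satisfy $\|y_0-q\|\le\varepsilon$ and $v_0\neq0$, and let $y_\tau=(u_\tau,v_\tau)=T_B^\tau y_0$.*

*(a) $\|T_{B^-}y_0-q\|\le\|y_0-q\|/5$ and $f_B(y_1)<f_B(q)$.*

*(b) Let $\{y'_\tau\}$ be any sequence with $\|y_\tau'-q\|\le\varepsilon5^{-\tau}$. Then there is a first index $\tau$ with $\|y_\tau-p^+\|\le\|y'_\tau-p^-\|$. It satisfies*
$$\tau\ge(\varepsilon/v_0)^2\qquad\text{and}\qquad f_{B^+}(T_{B^+}y_\tau)<f_{B^+}(0).$$

*Proof.* Item (a) follows from (R3), from (3.1) and $T_Bq\neq q$, and from continuity.

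For (b), note that the first coordinate of $T_B$ is even in $v$ and the second is odd. Hence (R2) provides $K,\rho>0$ with $3K\rho\le1/2$ such that, for $\|y\|\le\rho$, we have $\|T_By\|\le\frac23\|y\|$ and
$$T_B(y)=\Big(\frac u4(1+\alpha_1)+\alpha_2v^2,\ \frac v2(1+\alpha_3)\Big),\qquad |\alpha_1|,|\alpha_3|\le K\|y\|,\quad \frac c2\le\alpha_2\le2c .$$
Set $U_\tau=4^\tau u_\tau$ and $V_\tau=2^\tau v_\tau$. Fix $\tau_0$ with $|\bar u_{\tau_0}|<\rho$, and let $\beta=\frac14\min_{\tau\le\tau_0}4^\tau|\bar u_\tau|>0$. The map $T_B^{\tau_0}$ is Lipschitz near $q$ and preserves the axis. Together with Lemma 3.1 this gives, for small $\varepsilon$ and a constant $K'$ independent of $\varepsilon$,
$$U_\tau\le-2\beta\quad(\tau\le\tau_0),\qquad\|y_{\tau_0}\|\le\rho,\qquad0<|V_{\tau_0}|\le K'|v_0| .$$

For $\tau\ge\tau_0$ we have
$$U_{\tau+1}=(1+\alpha_1)U_\tau+4\alpha_2V_\tau^2,\qquad V_{\tau+1}=(1+\alpha_3)V_\tau .$$
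Along the orbit, the numbers $|\alpha_1|$ sum to at most $3K\rho\le1/2$, and so do the numbers $|\alpha_3|$. Thus every product of consecutive factors $1+\alpha_1$, or $1+\alpha_3$, lies in $[1/2,2]$. It follows that $|V_\tau/V_{\tau_0}|\in[1/2,2]$, and that
$$2U_{\tau_0}+\frac c4(\tau-\tau_0)V_{\tau_0}^2\ \le\ U_\tau\ \le\ \frac12U_{\tau_0}+64c(\tau-\tau_0)V_{\tau_0}^2. \tag{3.2}$$

Now let $g_\tau=4^\tau(\|y_\tau-p^+\|-\|y'_\tau-p^-\|)$. Since $|u_\tau|<R/2$ and $\|q-p^-\|=R$,
$$-U_\tau-\varepsilon\ \le\ g_\tau\ \le\ -U_\tau+V_\tau^2/R+\varepsilon .$$
The lower bound in (3.2) gives $g_\tau\to-\infty$, so the first index exists. Put $\gamma=\beta/(128cK'^2)$, and take $\varepsilon<\min\{\beta/2,\sqrt\gamma\}$. For $\tau\le\max\{\tau_0,\gamma/v_0^2\}$, the upper bounds above give $U_\tau\le-\beta/2$, and hence $g_\tau>0$. The first index therefore exceeds $\gamma/v_0^2\ge(\varepsilon/v_0)^2$.

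It also exceeds $\gamma/\varepsilon^2$. So at that index, $\|y_\tau\|\le\rho(2/3)^{\tau-\tau_0}$ tends to $0$ uniformly as $\varepsilon\to0$. Since $\nabla f_{B^+}(0)\ne0$, the last assertion follows from (3.1) and continuity. □

### 3.2. A Chain of Relays

Let $\Lambda=2R+\delta$. The *chain of length $k$* is the data-set consisting of

- the translates $B+l\Lambda e_1$, for $l=1,\dots,k$;
- $\omega$ copies of each *link* $p^++l\Lambda e_1=p^-+(l+1)\Lambda e_1$, for $l=1,\dots,k-1$.

We use the local coordinates $y^l(t)=x^l(t)-l\Lambda e_1$. Fix $\varepsilon\le\delta/6$ as in Lemma 3.2, so small that the closed $\varepsilon$-disc around $q$ lies in $D$.

**Proposition 3.1.** *Suppose that every $y^l(0)$ is within $\varepsilon$ of $q$ and off the horizontal axis. Then there are integers $0=t_1<\dots<t_k$ with*
$$t_{l+1}\ge t_l+25^{t_l},$$
*such that link $l$ is assigned to center $l+1$ for $t<t_{l+1}$, and to center $l$ for $t\ge t_{l+1}$. Moreover, $\|x(t)-x^*\|\ge5\delta/6$ for all $t\le t_k$.*

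*Proof.* Given $t_l$, define $t_{l+1}=t_l+\tau$, where $\tau$ is the index in Lemma 3.2(b) for
$$y_0=T_{B^-}^{t_l}y^l(0),\qquad y'_\tau=T_{B^-}^{t_l+\tau}y^{l+1}(0).$$
Lemmas 3.1(a) and 3.2(a) show that the hypotheses hold, with $0<|v_0|\le\varepsilon5^{-t_l}$. This gives the stated growth. Put $t_{k+1}=\infty$.

We show by induction on $t$ that, in local coordinates, cluster $l$ is $B^-$ for $t<t_l$, is $B$ for $t_l\le t<t_{l+1}$, and is $B^+$ for $t\ge t_{l+1}$. If this holds before time $t$, then all $y^l(t)$ lie in $D$. Since $D$ has radius less than $R/2$, each translate of $B$ is assigned to its own center, and link $l$ is assigned to center $l$ or $l+1$. There are three cases.

- If $t<t_l$, then $y^l(t)$ and $y^{l+1}(t)$ are within $\varepsilon$ of $q$. The two distances to the link are at least $R+\delta-\varepsilon$ and at most $R+\varepsilon$, so the link goes to center $l+1$.
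- If $t_l\le t\le t_{l+1}$, then the claim holds by the definition of $t_{l+1}$.
- If $t>t_{l+1}$, then Lemma 3.2 and (3.1) give $f_{B^+}(y^l(t))<f_{B^+}(0)$. They also give $f_B(y^{l+1}(t))<f_B(q)$ if $t\le t_{l+2}$, and $f_{B^+}(y^{l+1}(t))<f_{B^+}(0)$ otherwise. By Lemma 3.1(c), the link goes to center $l$.

This completes the induction. Finally, $y^k(t)$ is within $\varepsilon$ of $q$ for $t\le t_k$. Afterwards it follows $T_B$ and converges to $0$, as shown in the proof of Lemma 3.2. □

### 3.3. Relays for the Two Smoothing Functions

Let $y$ be a fixed point of $T_C$, and put $\mu_a=\mu(\|y-a\|)$. For Moreau smoothing, assume that every $a\in C$ either equals $y$ or satisfies $\|a-y\|>s$. Then $T_C$ is smooth near $y$, and differentiation gives
$$DT_C(y)=\frac1{M_C(y)}\sum_{a\in C}\mu_a^3(a-y)(a-y)^T. \tag{3.3}$$
For $C=B$ and $y=0$, the coefficient in (R2) is
$$c=\frac1{2M_B(0)}\sum_{a\in B}a_1\big(3a_2^2\mu_a^5-\mu_a^3\big). \tag{3.4}$$

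**Lemma 3.3.** *For $s=1$ and either smoothing, there is a relay with rational coordinates and $\delta\ge6$.*

*Proof.* Direct smoothing is treated in the appendix. For Moreau smoothing, take $\delta=6$, $R=1000$, $\omega=73$, and the multiset $B$ of Table 1.

| Point | $(0,0)$ | $(-6,0)$ | $(12,0)$ | $(0,8)$ | $(0,-8)$ |
|---|---|---|---|---|---|
| Multiplicity | 5 | 20 | 20 | 40 | 40 |

TABLE 1. The multiset $B$ for Moreau smoothing.

Condition (R1) is clear. The origin is fixed by $T_B$, and $M_B(0)=5+\frac{20}6+\frac{20}{12}+\frac{80}8=20$. The sum in (3.3) equals $\operatorname{diag}(5,10)$, and (3.4) gives $c=1/96$. This proves (R2).

The gradient of $f_{B^-}$ at $q$ is $(73-5-20-80\cdot\frac6{10},\,0)=0$. We have
$$M_{B^-}(q)=20+\tfrac56+\tfrac{20}{18}+8+0.073>30 .$$
The sum in (3.3) is $\operatorname{diag}(\frac56+\frac{20}{18}+2.88+0.073,\ 5.12)$, whose entries are less than $6$. This proves (R3).

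If $\|y\|<60$, then $M_B(y)\ge125/72$, and therefore
$$\|T_{B^\pm}y\|\le\|T_By\|+\frac{\omega\,\mu(\|y-p^\pm\|)\|p^\pm\|}{M_B(y)}\le12+73\cdot\frac{1000}{940}\cdot\frac{72}{125}<57. \tag{3.5}$$
This proves (R4). □

Combining Proposition 3.1 with Lemma 3.3 gives our first main result.

**Theorem 3.1.** *Consider SAMBA for (CP-N) with $s=1$ and either smoothing. There is $\varepsilon>0$ such that for every $k\ge2$ there exist $O(k)$ points in $\mathbb Q^2$, each of bit size $O(\log k)$, and $k$ discs of radius $\varepsilon$, with the following property. If each center starts in its own disc and off the horizontal axis, then the last reassignment occurs at an iteration $t_k\ge\operatorname{Tow}(k)$, and*
$$\|x(t)-x^*\|\ge5\qquad\text{for all }t\le t_k .$$
*For Moreau smoothing, the data-set consists of $198k-73$ integer points.*

Any other $s>0$ is covered by scaling the plane.

**Remark 3.1.** Stopping early can cost an arbitrarily large factor. Consider the Moreau example, in the local coordinates of the last relay. Add $W$ copies of each of $b=(R,0)$ and $b'=(3R+\delta,0)$, and start one more center at their midpoint. This center stays there until center $k$ comes within $R+\delta/2$ of $b$, which happens after time $t_k$. Until then the smoothed objective exceeds $2RW$. In the next step the new center jumps to $b'$, and center $k$ jumps to within $O(1/W)$ of $b$. The smoothed objective drops to $O(k)$, independently of $W$, and never increases again.

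**Remark 3.2.** The lower bound also holds without smoothing, in $\mathbb R^3$. In the direct smoothing example, replace each point $a$ by the two points $(a,\pm s)$, and start the centers in the original plane. Alternating assignments with single classical Weiszfeld steps then reproduces the same iterates.

## 4. Undecidability

We now allow missing entries, and use Moreau smoothing with $s=2$. Every point will be within distance $2$ of its assigned center. Hence all weights $\mu_i$ equal $1/s$, and the constant and dynamic step-sizes of [13] coincide. The update becomes
$$x^l(t+1)=x^l(t)-\frac1{|C_l(t)|}\sum_{i\in C_l(t)}P_i\big(x^l(t)-a^i\big). \tag{4.1}$$
If all observed values in some coordinate are zero, then (4.1) multiplies that entry of the center by *the fraction of its cluster in which the coordinate is missing*. We store integers in the ratios of such decaying entries.

### 4.1. Clock Machines

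The following model is a version of the Waterfall Model [16], which is known to be universal. We include the short proof in the form that we need.

**Definition 4.1.** A *clock machine* is given by vectors $\alpha^1,\dots,\alpha^N\in\{0,\dots,9\}^N$ with $\alpha^N=0$. We set $\alpha^0=-\mathbf 1$. A *state* is a vector $c$ of $N$ nonnegative integers with at most one zero entry. Its *phase* is the index of that entry, or $0$ if there is none. A *run* is a sequence of states with
$$c(t+1)=c(t)+\alpha^{j(t)},$$
where $j(t)$ is the phase of $c(t)$. The run *halts* if it reaches phase $N$, in which it then remains.

**Lemma 4.1.** *There are a clock machine and a computable family of initial states, each of which generates a run, for which halting is undecidable. In each of these runs that does not halt, the phase changes infinitely often.*

*Proof.* A two-counter program has one halting instruction. Each of its other instructions either increments a counter and jumps, or is *conditional*: it jumps according to whether a counter is zero, and decrements that counter if it is not. By Minsky's theorem [10], there is a fixed program for which halting from given counter values $z=(z_1,z_2)$ is undecidable.

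Introduce a clock $I$ for each instruction $I$, and a second clock $I^0$ for each conditional instruction. Give the halting instruction the last index $N$. Encode the configuration with current instruction $J$ and counters $z$ by the vector $E(J,z)$ with entries
$$E_I=2+2[I\ne J],\qquad E_{I^0}=1+2z_{\iota(I)}+2[I\ne J],$$
where $\iota(I)$ is the counter tested by $I$.

This vector has a unique smallest entry. Its index $j$ is $J^0$ if $J$ tests a counter which is zero, and it is $J$ otherwise. For $j\ne N$, the index $j$ determines $J$, the next instruction $J'$, and the change $z'-z$ of the counters. Hence
$$\alpha^j:=5\cdot\mathbf 1+E(J',z')-E(J,z)\in\{1,\dots,9\}^N$$
depends only on $j$.

Start from the encoding of the initial configuration. By induction, every state is the encoding of the current configuration plus a multiple of $\mathbf 1$. Phase $0$ lasts until the smallest entry reaches zero. Then the program halts or executes one instruction, after which phase $0$ resumes. □

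### 4.2. The Data-Set

Fix this machine. We use $k=N+2$ centers: a *hub*, with index $0$, and *satellites* $1,\dots,N+1$. The coordinates are:

- a *label block* $\mathbb R^{N+2}$, indexed by the centers;
- *working coordinates* $\xi$, $\eta$ and $\zeta_{lr}$, for $1\le l\le N+1$ and $1\le r\le N$;
- an *output coordinate* $\theta$.

The points form the classes of Table 2. A *mass* is a number of points divided by a common scaling factor. Since (4.1) depends only on proportions, any nonnegative rational masses can be realized.

| Class | Mass | Admitted centers | Mass missing $\xi$ | Mass missing $\eta$ | Missing $\zeta$-coordinates |
|---|---|---|---|---|---|
| $B_0$ | $HX$ | $0$ | $H$ | $0$ | $\zeta_{lr}$ in mass $b^0_{lr}$ |
| $B_l$, $1\le l\le N+1$ | $X+\beta_l$ | $l$ | $\beta_l$ | $3/4$ | none |
| $A_j$, $1\le j\le N$ | $20$ | $0,\ j$ | $0$ | $0$ | $\zeta_{lr}$ in mass $u^j_{lr}$ |
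| $G_{lj}$, $1\le l\le N+1$, $1\le j\le N$ | $g_{lj}$ | $0,\ l$ | $g_{lj}$ | $0$ | all but $\zeta_{lj}$, in every point |

TABLE 2. The classes of points. The parameters are chosen in Lemma 4.2.

All observed working entries are $0$, and it does not matter which points of a class carry the missing ones. The points of $B_l$ have label block $e_l$. A point admitted by $0$ and $l$ has these two label entries missing, and its other label entries are $0$. The coordinate $\theta$ is observed in just two points: one point $a^+\in A_N$ has $\theta=1$, and one point $a^-\in B_N$ has $\theta=-1$.

For each phase $j$, let $\Pi_j$ be the following partition. The hub receives $B_0$, and if $j\neq0$ it also receives $A_j$ and $G_{1j},\dots,G_{N+1,j}$. Every other class goes to its admitted satellite. Under $\Pi_j$, define

- $\lambda_l^j$, the fraction of cluster $l$ missing $\xi$, for $0\le l\le N$;
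- $\sigma_l^j$, the fraction of cluster $l$ missing $\eta$, for $1\le l\le N+1$;
- $\rho_{lr}^j$, the fraction of cluster $0$ missing $\zeta_{lr}$.

The state of the machine will be stored twice. The copy in $\xi$ steers the classes $A_j$, which update the copy in $\eta$ and $\zeta$. That second copy steers the classes $G_{lj}$, which update the first. The last satellite only serves to balance masses.

**Lemma 4.2.** *There are rational masses and a rational $\kappa\in(1,2)$ such that, for all phases $j$ and all indices,*
$$\lambda^j_l=\kappa^{-2\alpha^j_l}\lambda_0^j\quad(l\geq 1),\qquad \rho^j_{lr}=\kappa^{2\alpha_r^j}\sigma^j_l,\qquad 0<\sigma_l^j,\ \rho^j_{lr}\le\lambda_0^j<1. \tag{4.2}$$

*Proof.* Let $H$ and $X$ be large integers, and put $\kappa=1+1/H$. For $0\le j\le N$ and $1\le l\le N$, prescribe
$$\nu_0^j=HX+21[j\ne0],\qquad\lambda_0^j=\frac{H+[j\ne0]}{\nu_0^j},\qquad\lambda_l^j=\kappa^{-2\alpha_l^j}\lambda_0^j,$$
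and set
$$h_l^j=\big(X+20[j\ne l]\big)\frac{\lambda_l^j}{1-\lambda_l^j}.$$
For $1\le l,j\le N$, define
$$g_{lj}=h_l^0-h_l^j,\qquad\beta_l=h_l^0-\sum_{r=1}^Ng_{lr},\qquad g_{N+1,j}=1-\sum_{r=1}^Ng_{rj},\qquad\beta_{N+1}=0.$$
These numbers determine the mass $\nu_l^j$ of each satellite cluster under $\Pi_j$. Finally, define
$$b_{lr}^j=\frac34\,\kappa^{2\alpha_r^j}\,\frac{\nu_0^j}{\nu_l^j},\qquad u_{lr}^j=b_{lr}^j-b_{lr}^0-1+g_{lj}[r=j]\quad(j\ne0).$$

We first check the fractions. Under $\Pi_j$ the hub has mass $\nu_0^j$, of which $H+[j\ne0]$ misses $\xi$. In satellite $l\le N$, the mass missing $\xi$ is $h_l^j$, and the mass observing it is $X+20[j\neq l]$. So the fractions $\lambda_l^j$ are the prescribed ones. Also $\sigma_l^j=3/(4\nu_l^j)$. The mass in the hub that misses $\zeta_{lr}$ is $b^0_{lr}$ if $j=0$, and otherwise it is
$$b_{lr}^0+u_{lr}^j+1-g_{lj}[r=j]=b_{lr}^j .$$
Hence $\rho_{lr}^j=b_{lr}^j/\nu_0^j$, and both equalities in (4.2) hold.

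It remains to check that the masses are feasible and that the inequalities hold. For fixed $H$, as $X\to\infty$, we have
$$X\lambda_0^j\to\kappa^{[j\neq0]},\qquad \frac{\nu_l^j}X\to1\quad(l\geq 1),\qquad b_{lr}^j\to\frac34H\kappa^{2\alpha_r^j},$$
and, for $1\le l,j\le N$,
$$h_l^0\to\kappa^2,\qquad g_{lj}\to\kappa^2-\kappa^{1-2\alpha_l^j}>0 .$$
Fix $H$ so large that $\kappa^2-\kappa^{-17}<1/N$, $\kappa^{18}<4/3$, and
$$1<\tfrac34H(\kappa^{2\alpha}-\kappa^{-2})<20,\qquad\alpha=0,\dots,9 .$$
This is possible because the middle expression tends to $\frac32(\alpha+1)$ as $H\to\infty$.

For large $X$ we then have $0<g_{lj}<1/N$ and $\beta_l>0$ for $l\le N$, and consequently $0<g_{N+1,j}<1$. We also have $0<u_{lr}^j<20$ and $0<b^0_{lr}<HX$. Thus Table 2 is feasible. The limits of $X\sigma_l^j$ and $X\rho^j_{lr}$ are positive and at most $\frac34\kappa^{18}<1$, which gives the inequalities in (4.2). □

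### 4.3. Simulation by SAMBA

Write $\xi_l,\eta_l,\theta_l$ for the entries of center $l$, and $\zeta_{lr}$ for the entries of the hub. We say that the centers *represent* a state $c$ if the following three conditions hold.

- (S1) Center $l$ has label block $e_l$. The entries $\xi_0,\dots,\xi_N$, $\eta_1,\dots,\eta_{N+1}$ and $\zeta_{lr}$ are positive, and all other working entries are zero.
- (S2) $\xi_l=\kappa^{1-2c_l}\xi_0$ for $1\le l\le N$, and $\zeta_{lr}=\kappa^{2c_r-1}\eta_l$ for all $l,r$.
- (S3) $\xi_0\le1/4$, and $\sum_l\eta_l^2+\sum_{l,r}\zeta_{lr}^2<(1-\kappa^{-2})\xi_0^2$.

Rational centers representing $c$ can be computed from $c$, by taking $\xi_0=1/4$ and the $\eta_l$ small enough.

**Proposition 4.1.** *Let $\{c(t)\}$ be a run, and let $x(0)$ represent $c(0)$, with all $\theta_l=0$. Then, for every $t$, the centers $x(t)$ represent $c(t)$, and SAMBA selects the partition $\Pi_{j(t)}$ without ties. If the run does not halt, all $\theta_l$ remain zero. If it halts, then $\theta_0\to1$ and $\theta_N\to-1$ linearly, and the other $\theta_l$ remain zero.*

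*Proof.* We argue by induction on $t$. We add to the hypothesis that $\theta_0\in[0,1]$ and $\theta_N\in[-1,0]$, that both vanish unless phase $N$ occurred before time $t$, and that all other $\theta_l$ vanish.

*Only admitted centers are chosen.* By (S2) and (S3), the working coordinates contribute less than $1$ to any squared distance. The label block contributes $0$ for admitted centers and at least $1$ for the others. This settles all points except $a^\pm$. Each of these two has an admitted center at squared distance less than $2$, while all non-admitted centers are at squared distance at least $2$. In particular, every point is within distance $2$ of its center, so (4.1) applies.

*The classes $G_{lr}$.* A point of $G_{lr}$ is at distance $\zeta_{lr}$ from the hub and at distance $\eta_l$ from satellite $l$. By (S2), it goes to the hub exactly when $c_r=0$.

*The classes $A_r$.* If $c_r=0$, then $\xi_r^2=\kappa^2\xi_0^2$, and otherwise $\xi_r^2\le\kappa^{-2}\xi_0^2$. In both cases $|\xi_r^2-\xi_0^2|\ge(1-\kappa^{-2})\xi_0^2$, so by (S3) the other working coordinates cannot reverse the comparison. Hence a point of $A_r$ goes to the hub exactly when $c_r=0$. This includes $a^+$. Indeed, its $\theta$-terms for the two admitted centers are equal until phase $N$ has occurred, and afterwards they favor the hub.

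Thus the partition is $\Pi_j$ with $j=j(t)$. By (4.1), the labels and the zero working entries are unchanged. The entries $\xi_l$, $\eta_l$ and $\zeta_{lr}$ are multiplied by $\lambda_l^j$, $\sigma_l^j$ and $\rho_{lr}^j$. By (4.2), the new centers represent $c(t)+\alpha^j$.

If $j\ne N$, then $a^+$ and $a^-$ both belong to cluster $N$, and their contributions to $\theta_N$ cancel. If $j=N$, then $1-\theta_0$ is multiplied by $1-1/|C_0|$, and $1+\theta_N$ is multiplied by $1-1/|C_N|$. This completes the induction and proves the last assertions. □

We can now state our second main result.

**Theorem 4.1.** *There exist a fixed data-set with missing entries, all of whose observed entries lie in $\{-1,0,1\}$, a fixed $k$, and a computable family of rational starting points, with the following properties. From each of these starting points, SAMBA with Moreau smoothing and $s=2$ converges linearly, and exactly one of the following occurs.*

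*(a) The partition is eventually constant, and the limit is a global minimizer of (NS), with $F(x^*)=0$.*

*(b) The partition changes infinitely often, and $F(x^*)=2$.*

*It is undecidable which case occurs. Moreover, no algorithm computes, from the starting point, a point within distance $1/2$ of $x^*$, or an index $t$ with $\|x(t)-x^*\|\le1/2$.*

*Proof.* Apply Proposition 4.1 to the runs of Lemma 4.1. By (4.2), (S2) and (S3), all working entries tend to zero linearly. If the run halts, then every point is at distance $0$ from its limiting center, which gives (a). Otherwise the phase changes infinitely often, and in the limit $a^+$ and $a^-$ each contribute $1$ to $F$, which gives (b). The two possible limits are explicit and are $\sqrt2$ apart, so an approximation within $1/2$ would decide halting. The iterates are rational and computable, so an index $t$ as above would decide it too. □

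**Remark 4.1.** These sequences are bounded and the functions $d^i_s$ are semi-algebraic, so they satisfy the hypotheses of [13, Theorems 4.1 and 4.2]. By case (b), the restriction of those theorems to the $x$-sequence cannot be removed. Furthermore, $\|x(t)-x^*\|\le C\varrho^t$ holds here with one fixed $\varrho<1$, but $C$ has no computable upper bound in terms of the starting point. In particular, no computable stopping rule can both always stop and guarantee that the iterate is near the limit.

## 5. Convergence of the Assignments for Complete Data

For complete data, perpetual reassignment requires a special position of the limiting centers.

**Proposition 5.1.** *Let the data be complete, and let $x^*$ be the limit of SAMBA. If the points $(x^{*l},\|x^{*l}\|^2)$, $l=1,\dots,k$, are affinely independent, then the partition is eventually constant. This holds, in particular, if $k\le3$ and the limiting centers are distinct.*

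*Proof.* Let $\pi:\{1,\dots,m\}\to\{1,\dots,k\}$ be an assignment that occurs infinitely often. Put $\mu_i=\mu(\min_l\|x^{*l}-a^i\|)$ and $M_l(\pi)=\sum_{\pi(i)=l}\mu_i$. Passing to the limit in the algorithm shows that $\pi$ is a nearest-center assignment for $x^*$, and that $\sum_{\pi(i)=l}\mu_i(x^{*l}-a^i)=0$ for each $l$. Hence, for all $x$,
$$\sum_{i=1}^m\mu_i\|x^{\pi(i)}-a^i\|^2=K+\sum_{l=1}^kM_l(\pi)\|x^l-x^{*l}\|^2, \tag{5.1}$$
where $K$ does not depend on $\pi$.

Let $\pi'$ be another such assignment. Taking all $x^l$ equal to $z$ in (5.1) gives
$$\sum_l\big(M_l(\pi)-M_l(\pi')\big)\|z-x^{*l}\|^2=0\qquad\text{for all }z\in\mathbb R^n .$$
By affine independence, $M_l(\pi)=M_l(\pi')$ for all $l$. So the left-hand sides of (5.1) for $\pi$ and $\pi'$ agree everywhere.

At an iterate where $\pi$ is selected, each term for $\pi$ is at most the corresponding term for $\pi'$, so the terms are equal. The tie-breaking rule then gives $\pi(i)\le\pi'(i)$ for all $i$, and by symmetry $\pi=\pi'$. The last assertion holds because a line meets the paraboloid in at most two points. □

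We do not know whether the independence assumption can be dropped, or whether the limit is computable for complete data.

## 6. Appendix: Proof of Lemma 3.3 for Direct Smoothing

We keep $\delta=6$ and perturb the relay of Table 1. Let $s=3(z-1/z)$, where $z>1$ is rational and close to $1$. Then $s$ is small and $\sqrt{36+s^2}$ is rational. Call $a\in\mathbb Q^2$ *good* if $\mu(\|a\|)$ and $\mu(\|a-q\|)$ are rational. The points $0$ and $q$ are good.

The good points are dense in the plane. To see this, suppose that
$$\xi^2+\eta^2=1,\qquad \eta^2S^2-b^2=s^2+9\eta^2,\qquad \eta,S>0 .$$
Then the point $a=(\xi S-3,\,b)$ satisfies
$$\|a\|^2+s^2=(S-3\xi)^2,\qquad\|a-q\|^2+s^2=(S+3\xi)^2 .$$
Every point of the plane has this form, with $S$ and $3\xi$ equal to half the sum and half the difference of its two smoothed distances. Rational points $(\xi,\eta)$ are dense in the circle. For each of them, rational points $(S,b)$ are dense in the hyperbola branch, because $\eta S+b$ may be any positive rational. This proves the density.

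Choose good points $a'$ near $(12,0)$ and $a''$ near $(0,8)$, with $a_1''>0$. Choose a rational $R$ near $1000$ such that $\mu(R)$ is rational. Define $B$ by giving

- mass $sz_0$ to the origin and mass $20$ to $q$;
- mass $z_1/2$ to each of $a'$ and its mirror image;
- mass $z_2/2$ to each of $a''$ and its mirror image.

By symmetry and (3.3), the requirements $T_B(0)=0$ and $DT_B(0)=\operatorname{diag}(1/4,1/2)$ are three linear equations in $(z_0,z_1,z_2)$ with rational coefficients. Let $s\to0$, $a'\to(12,0)$, $a''\to(0,8)$ and $R\to1000$. These equations tend to
$$z_1=20,\qquad z_0+\frac{20}6+\frac{z_1}{12}+\frac{z_2}8=4\Big(\frac{20}6+\frac{z_1}{12}\Big)=2\cdot\frac{z_2}8 .$$
The limiting system is nonsingular, with solution $(5,20,80)$. Close to the limit we therefore obtain a positive rational solution. Condition (R1) holds, and (3.4) gives $c\to1/96$, so (R2) holds as well.

Define the positive rational mass $\omega$ by
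$$\omega R\mu(R)=\sum_{a\in B}\mu(\|a-q\|)(a_1+6).$$
Then $T_{B^-}(q)=q$, and $\omega\to68$. At $q$ the sum in (3.3) stays bounded, while $M_{B^-}(q)\ge20/s\to\infty$. This gives (R3). The total mass of $B$ tends to $120$, so the bound corresponding to (3.5) tends to
$$12+68\cdot\frac{1000}{940}\cdot\frac{72}{120}<56,$$
which gives (R4).

Fix parameters close enough to the limit, with $s<1$. Multiplying all masses by a common denominator turns them into multiplicities and leaves the maps $T_C$ unchanged. Scaling the plane by $1/s$ then yields a relay with rational coordinates, smoothing parameter $1$, and $\delta\ge6$. □
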